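# An Electrical Law for Convergent Cancer Progression with Time-Homogeneous Splits

Claude

*Autonomous unpublished manuscript*

**Abstract**—A Cancer Progression Markov Chain (CPMC) describes how cells accumulate mutations. When a genotype has several predecessors, the known exact inference from one snapshot requires that the shares of these predecessors, called splits, are constant in time, and that their values are supplied from outside. We ask whether the values are needed. We assume exact genotype frequencies, positive self-loops, and constant splits over at least $2h-1$ steps, where $h$ is the height of the chain. We prove that the frequencies are then the energies dissipated in an electrical circuit whose currents are the probabilities of visiting the genotypes. One snapshot of unknown age determines these probabilities. It determines the jump chain if and only if the topology has no alternating cycle, and otherwise no sequence of snapshots does. If two converging paths carry their self-loop probabilities in different orders, then for almost all values of these probabilities the snapshot also determines the age and all the self-loops, among chains with constant splits. Without convergences the age is never determined.

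**Index Terms**—Markov Processes, Cancer Progression, Identifiability, Electrical Networks.

## 1 Introduction

A single-cell experiment records how frequent each genotype is in a tumor at one moment. Rossi, Gigante, Vitacolonna and Piazza [1], [2] model such a dataset as the distribution, at an unknown time, of an acyclic Markov chain. They aim to recover its jump chain, that is, the law of the next genotype given that the current one is left. They distinguish three situations:

- without convergences, the dataset determines the jump chain;
- with convergences, it does so if the probability of having entered a genotype from each predecessor is constant in time *and has been estimated from other sources*;
- otherwise, these probabilities are replaced by heuristic constants.

In the last two cases, constancy serves only to simplify a formula. Yet it is a condition on the reversed process, and the forward process is already time-homogeneous. This suggests a question: *which chains have constant splits, and does constancy already determine their values?*

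In this paper we answer both parts. We also find that, under this hypothesis, a convergence can reveal the age of the process, which a tree never does.

## Related work

The closest result is [1, Corollary 1], which covers topologies without convergences. Examples 6 and 7 of [1] show that the age, and in the presence of convergences the chain, can be ambiguous. Other progression models restrict the transition rates to a parametric family [3], or use additional independent mutations as a clock [4]. We leave the jump probabilities free and use no additional data.

HyperTraPS [5] and HyperALG [6] relate an observed genotype to the probability that a trajectory on the hypercube passes through it. Such likelihoods are appropriate when the observation is *coarsened at random* [7]. Gill, van der Laan and Robins [8] proved existence and uniqueness results for the resulting factorization of the data. We derive a factorization of this kind from the hypothesis of [1], and determine when a CPMC realizes it.

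The convex problem that we use is known. Abrams and Kenyon [9] proved that the edge energies and the current directions determine an electrical network. Lemma 1 is a case of their Theorems 1 and 2, and is related to the entropy splitting of [10]. Proposition 2 uses their observation that different orientations give different solutions. The comparison in Lemma 3 adapts the classical link between log-concavity and dispersion [11].

## Results and Discussion

Splits are constant exactly when all paths to the same genotype carry the same self-loop probabilities, up to order. Constancy during the first $2h-1$ steps suffices, and this bound is sharp (Theorem 1).

To exploit this fact we turn each genotype into a wire, and join the end of $S$ to the start of $T$ whenever $S$ can mutate into $T$. With constant splits,

$$\text{frequency of a genotype}=\text{current}\times\text{voltage drop}.$$

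The current is the probability of ever visiting the genotype. The voltage at a junction is the probability that a lineage which uses it has already passed it. Both are obtained by maximizing a strictly concave function that does not involve the age. The possible jump chains then form an explicit polytope (Theorem 2).

Order matters for dating. If converging paths always carry their self-loops in the same order, every later age explains the dataset equally well. If two of them differ in order, then for almost all values only one age is compatible with constant splits (Theorem 4).

These results have limits. Theorem 1 shows that constant splits are a strong hypothesis: with convergences, they hold only on a null set of chains, and converging paths must have equal lengths. We therefore identify the weaker condition under which the currents are exact, and bound their error when it fails or the data are noisy (Theorem 3). The dating result concerns exact frequencies, and we claim no numerical stability for it.

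## Methods

### Setting and Hypotheses

Let $\mathcal S$ be a finite family of at least two genotypes, including $\emptyset$. A pair $(S,T)$ is an *edge* if $S\subsetneq T$ and no member of $\mathcal S$ lies strictly between them. A *leaf* has no outgoing edge. The height $h$ is the largest number of edges in a path.

As in [1, Definition 4], a CPMC $C$ over $\mathcal S$ is a Markov chain $X$ with $X(0)=\emptyset$, whose transition probability $p(S,T)$ is positive exactly when $(S,T)$ is an edge or $S=T$. For a non-leaf $S$ and an edge $(S,T)$ we write

$$\lambda_S=p(S,S)\in(0,1),\qquad jp(S,T)=\frac{p(S,T)}{1-\lambda_S}.$$

The numbers $jp$ define the jump chain. Given the sequence of visited genotypes, the times spent in the non-leaves are independent geometric variables, with generating functions

$$\gamma_{\lambda_S}(z)=\frac{(1-\lambda_S)z}{1-\lambda_Sz}.$$

A *dataset* is a strictly positive distribution $D$ on $\mathcal S$. For $k\ge h$, the chain generates the dataset $D_k(S)=P[X(k)=S]$. If $k\ge h$ and $D_k=D$, we call $(C,k)$ an *explanation* of $D$ of *age* $k$.

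Let $v(S)$ be the probability of ever visiting $S$. The probability of crossing the edge $(S,T)$ is $g(S,T)=v(S)\,jp(S,T)$. Conditionally on visiting $S$, let $a_k(S)$ and $b_k(S)$ be the probabilities of having entered it and of having left it by time $k$. Thus $a_k(\emptyset)=1$, and $b_k=0$ on leaves. We have

$$D_k(S)=v(S)\,\big(a_k(S)-b_k(S)\big). \tag{1}$$

The destination of a jump is independent of its time. So, for $T\ne\emptyset$, summing over the predecessors of $T$ gives

$$v(T)=\sum_S g(S,T),\qquad v(T)\,a_k(T)=\sum_S g(S,T)\,b_k(S). \tag{2}$$

Let $f_i(T)$ be the event that $T$ is entered at time $i$. We consider two hypotheses.

(HS$_k$) For each edge $(S,T)$, the probability $P[X(i-1)=S\mid f_i(T)]$ has the same value $Split(S,T)$ for all $i\le k$ with $P[f_i(T)]>0$.

(BAL$_k$) For each edge $(S,T)$, we have $b_k(S)=a_k(T)$.

The first is the hypothesis used in [1]. A chain is *homogeneous* if it satisfies (HS$_k$) for every $k$. Every chain without convergences is homogeneous.

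By (2), the second says that the lineages which have entered $T$ by time $k$ come from its predecessors in the same proportions as all those that ever enter $T$. An explanation $(C,k)$ satisfying (BAL$_k$) is *balanced*.

### Properties of Homogeneous Chains

The *word* of a path $\emptyset=S_1,\dots,S_n,T$ is the sequence $(\lambda_{S_1},\dots,\lambda_{S_n})$.

**Theorem 1.** *Let $C$ be a CPMC and $k\ge 2h-1$. The following are equivalent:*

1) *$C$ satisfies (HS$_k$);*
2) *any two paths from $\emptyset$ to the same genotype have words that are permutations of each other;*
3) *$C$ is homogeneous.*

*A homogeneous chain satisfies (BAL$_t$) for every $t$, and $Split(S,T)=g(S,T)/v(T)$.*

*Proof.* Assume 1). We prove 2) by induction on the endpoint $T$, in topological order. By induction, all paths that reach $T$ through a given predecessor $S$ have the same length $n_S\le h$ and the same word up to order. Hence

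$$F_S(z):=\sum_i P[X(i-1)=S,\ X(i)=T]\,z^i=\frac{c_S\,z^{n_S}}{(1-\lambda_\emptyset z)\,q_S(z)}.$$

Here $c_S>0$, and $q_S$ is the product of the factors $1-\lambda z$ over the $n_S-1$ letters after the first.

Hypothesis (HS$_k$) says that, modulo $z^{k+1}$, each $F_S$ is a constant multiple of $\sum_{S'}F_{S'}$. None of these truncations vanishes, because $n_S\le k$. Therefore all the $n_S$ have a common value $n$, and any two predecessors satisfy

$$q_S\equiv q_{S'}\pmod{z^{k+1-n}}.$$

Both polynomials have degree $n-1$, and $k+1-n\ge 2h-n\ge n$. So they are equal, and comparing roots proves 2).

Assume 2). For each edge $(S,T)$, the conditional exit time from $S$ and the conditional entry time into $T$ have the same generating function. It is the product $\Gamma_T$ of the $\gamma_\lambda$ over the word of any path to $T$. This gives (BAL$_t$) for every $t$. It also gives $F_S=g(S,T)\Gamma_T$, which proves 3) and the formula for the splits. Finally, 3) implies 1). □

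**Example 1.** The bound $2h-1$ is sharp for every $h\ge2$. Take two paths with $h$ edges that share only $\emptyset$ and $T$, and let $S,S'$ be the predecessors of $T$. Choose $q_S$ with distinct roots and put $q_{S'}=q_S+\delta z^{h-1}$. For small $\delta\ne0$ its roots are real and greater than 1, so they define self-loop probabilities. For $k=2h-2$ the chain satisfies (HS$_k$). However, $b_k(S')/b_k(S)=q_{S'}(1)/q_S(1)\ne1$, so even (BAL$_k$) fails.

### The Circuit of a Topology

**Definition 1** (Circuit). *Represent each genotype $S$ by an arc from a point $S^-$ to a point $S^+$. Identify $S^+$ with $T^-$ for each edge $(S,T)$, and identify the ends of all the leaves. The resulting directed multigraph is the* circuit *of $\mathcal S$. Its* source *is $\emptyset^-$, its* ground *is the common end of the leaves, and its other nodes are* inner.

Let $\mathcal B$ be the bipartite graph with vertices $S^+$, for $S$ not a leaf, and $T^-$, for $T\neq\emptyset$, in which $S^+$ is joined to $T^-$ whenever $(S,T)$ is an edge. Its connected components are the inner nodes of the circuit. Its cycles are the *alternating cycles*

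$$S_1\to T_1\leftarrow S_2\to T_2\leftarrow\cdots\to T_r\leftarrow S_1$$

of the topology. The diamond $\{\emptyset,\mathsf A,\mathsf B,\mathsf{AB}\}$ has a convergence but no alternating cycle.

A *current* is a positive function $I$ on the arcs that is conserved at inner nodes and has $I(\emptyset)=1$. For every CPMC, $v$ is a current. Indeed, the inflow and the outflow at an inner node both equal the sum of $g$ over the corresponding component of $\mathcal B$.

A *potential* is a function $\pi$ on the nodes that equals 1 at the source and 0 at the ground, and whose drops $\Delta\pi(S)=\pi(S^-)-\pi(S^+)$ are positive. If $I$ is conserved at inner nodes, collecting terms node by node gives

$$\sum_S I(S)\,\Delta\pi(S)=I(\emptyset). \tag{3}$$

**Lemma 1** ([9]). *If the circuit is acyclic, every dataset $D$ has a unique factorization $D=I_D\cdot\Delta\pi_D$ into a current and the drops of a potential. The potential $\pi_D$ is the maximizer of*

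$$\sum_S D(S)\ln\Delta\pi(S). \tag{4}$$

*Proof.* The circuit is acyclic and each arc lies on a path from the source to the ground. Hence the potentials form a nonempty, bounded, open convex set. The function (4) is strictly concave there and tends to $-\infty$ at the boundary, so it has exactly one critical point. A potential is critical exactly when $I=D/\Delta\pi$ is conserved at inner nodes. In that case (3) gives $I(\emptyset)=1$. □

### The Inference Method

Given $D$, we compute $I_D$ from (4). We then look for positive numbers $g(S,T)$, one for each edge, such that

$$\sum_T g(S,T)=I_D(S)\quad(S\text{ not a leaf}),\qquad \sum_S g(S,T)=I_D(T)\quad(T\ne\emptyset), \tag{5}$$

and we return $jp(S,T)=g(S,T)/I_D(S)$. By (5) these numbers define a jump chain. By induction in topological order, its visiting probabilities are $I_D$. We first show that suitable self-loops exist.

**Lemma 2.** *Suppose that the circuit is acyclic, $g$ is a positive solution of (5), and $k>h/\min_S D(S)$. Then $D$ has a balanced explanation of age $k$ with jump probabilities $g(S,T)/I_D(S)$.*

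*Proof.* Write $\pi=\pi_D$. We choose the self-loops in topological order so that $a_k(S)=\pi(S^-)$ and $b_k(S)=\pi(S^+)$. By (1), this proves the lemma.

Suppose that the ancestors of $S$ have been treated. Then $a_k(S)=\pi(S^-)$, trivially for $S=\emptyset$ and by (2) otherwise. If $S$ is a leaf there is nothing more to do. Otherwise, let $\tau$ be the entry time into $S$, conditionally on visiting it. As $\lambda_S$ ranges over $(0,1)$, the quantity

$$b_k(S)=\sum_{s<k}P[\tau=s]\,(1-\lambda_S^{k-s})$$

takes every value strictly between 0 and $\pi(S^-)-P[\tau=k]$. Since $\pi(S^+)>0$, it suffices to show that $P[\tau=k]<\Delta\pi(S)$.

Given the path to $S$, the time $\tau$ is a sum of at most $h$ independent geometric variables $G_i$. Their mass functions decrease, so $sP[G_i=s]\le1$. Thus, given the path,

$$kP[\tau=k]=\sum_i\sum_s sP[G_i=s]\,P[\tau-G_i=k-s]\le h.$$

Averaging over paths gives $P[\tau=k]\le h/k<D(S)$. Finally, $D(S)\le\Delta\pi(S)$ because $I_D(S)\le1$. □

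**Theorem 2.** *Let $D$ be a dataset over $\mathcal S$.*

1) *An explanation $(C,k)$ of $D$ is balanced if and only if the circuit is acyclic and $v=I_D$. In that case $a_k(S)=\pi_D(S^-)$ and $b_k(S)=\pi_D(S^+)$.*
2) *If the circuit is acyclic, the jump chains of the balanced explanations of $D$ correspond bijectively to the positive solutions of (5). If any exist, they form a relatively open polytope whose dimension is the cycle rank of $\mathcal B$.*
3) *If $D$ has a homogeneous explanation $(C,k)$, each of these jump chains, combined with the self-loops of $C$, gives a homogeneous chain with the same distribution as $C$ at every time.*

*Proof.* 1) Suppose that the explanation is balanced. Then the assignments $\pi(S^-)=a_k(S)$ and $\pi(S^+)=b_k(S)$ agree on identified points. By (1), $\Delta\pi=D/v>0$. Hence $\pi$ is a potential and the circuit is acyclic. Since $v$ is a current, Lemma 1 gives $v=I_D$ and $\pi=\pi_D$.

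Conversely, if $v=I_D$, then (1) gives $a_k-b_k=\Delta\pi_D$. So $a_k(S)=\pi_D(S^-)$ implies $b_k(S)=\pi_D(S^+)$. If the latter holds for all predecessors of $T$, then (2) gives $a_k(T)=\pi_D(T^-)$. Induction from $a_k(\emptyset)=1$ proves (BAL$_k$).

2) By 1), the crossing probabilities of a balanced explanation solve (5). Lemma 2 gives the converse, and the map from $g$ to $jp$ is linear and injective. The matrix of (5) is the incidence matrix of the bipartite graph $\mathcal B$. Changing the signs of the rows on one side turns it into an oriented incidence matrix, whose kernel is the cycle space.

3) The new chain has the same words as $C$, so it is homogeneous by Theorem 1. In a homogeneous chain, $a_t$ and $b_t$ depend only on the words. Both chains have $v=I_D$, so (1) gives the same distribution at every time. □

**Corollary 1.** *Suppose that $D$ is generated at an unknown time $k\ge2h-1$ by a CPMC over $\mathcal S$ satisfying (HS$_k$). Among such chains, $D$ determines all the visiting probabilities. If there is no alternating cycle, it also determines the jump chain and the splits. Otherwise, a continuum of such chains, with distinct jump chains, generate $D$ and have the same distributions at all times.*

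*Proof.* Combine Theorems 1 and 2. □

By Theorem 1 and Theorem 2(1), the factorization $D_k=v\cdot\Delta\pi$ holds at every age with the same $v$. An average of potentials is a potential. So the method is also exact for a mixture of datasets generated by one homogeneous chain at different ages.

In a series–parallel circuit no optimization is needed. The total frequency of a branch is its current times the drop between its ends. The current therefore divides among parallel branches in proportion to their total frequencies. For trees this is the rule of [1, Corollary 1].

**Example 2.** On the diamond, take $D(\emptyset)=0.6$, $D(\mathsf A)=0.09$, $D(\mathsf B)=0.01$ and $D(\mathsf{AB})=0.3$. The arcs $\mathsf A$ and $\mathsf B$ are parallel, so $jp(\emptyset,\mathsf A)=0.9$. Lemma 2 provides a balanced explanation. It is homogeneous, because $b_k(\mathsf A)=b_k(\mathsf B)$ forces $\lambda_{\mathsf A}=\lambda_{\mathsf B}$. The heuristic of [1] instead gives $Split(\mathsf A,\mathsf{AB})=39/70$ and $jp(\emptyset,\mathsf A)=9/14$.

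We can also say on which topologies the method always returns an answer.

**Proposition 1.** *Every dataset over $\mathcal S$ has a balanced explanation if and only if every component of $\mathcal B$ is complete bipartite.*

*Proof.* If the components are complete, consecutive arcs of the circuit always form an edge, so the circuit is acyclic. A positive solution of (5) is $g(S,T)=I_D(S)I_D(T)/M$, where $M$ is the total current through the node $S^+$.

Conversely, suppose that every dataset has a balanced explanation. The circuit is then acyclic. Let $S^+=T^-$, and take a source–ground path of the circuit that uses both arcs. Let $I$ be $2/3$ times its indicator plus $1/3$ times any current. For any potential $\pi$, the dataset $D=I\cdot\Delta\pi$ has $I_D=I$.

A balanced explanation of $D$ visits each of $S$ and $T$ with probability above $1/2$. Hence some path of genotypes contains both. Its image in the circuit meets the node $S^+$ only once, so $(S,T)$ is an edge. □

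The heuristic of [1] is a rational function of $D$. No other rational rule can be exact on all homogeneous chains.

**Proposition 2.** *Let $\mathcal S=\{\emptyset,\mathsf A,\mathsf B,\mathsf{AU},\mathsf{BV},\mathsf{ABUV},\mathsf{AW}\}$, which has no alternating cycle. No tuple of rational functions returns the jump probabilities of every homogeneous chain over $\mathcal S$ from each of its datasets $D_k$, $k\ge5$.*

*Proof.* Let $o,x,x',y$ be the potentials at the ends of $\emptyset,\mathsf A,\mathsf B,\mathsf{AU}$. Put $u=I(\mathsf A)$ and $w=I(\mathsf{AU})$. In the order in which $\mathcal S$ is listed,

$$D=\big(1-o,\ u(o-x),\ (1-u)(o-x'),\ w(x-y),\ (1-u)(x'-y),\ (1-u+w)y,\ (u-w)x\big).$$

Since $w=jp(\emptyset,\mathsf A)\,jp(\mathsf A,\mathsf{AU})$, a rational rule would give polynomials $P,Q$ with $Q(D)w=P(D)$ on all the datasets in the statement, and with $Q(D)\neq0$ for some dataset. We show that this identity would hold for all real $o,x,x',y,u,w$.

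Consider the homogeneous chains with $\lambda_\emptyset=\lambda$, $\lambda_{\mathsf A}=\lambda_{\mathsf{BV}}=\alpha$ and $\lambda_{\mathsf B}=\lambda_{\mathsf{AU}}=\beta$, where $\lambda,\alpha,\beta$ are multiplicatively independent. Partial fractions give

$$\gamma_\alpha\gamma_\beta=\theta\gamma_\alpha+(1-\theta)\gamma_\beta,\qquad\theta=\frac{1-\beta}{\alpha-\beta}\ne1.$$

Hence $y=\theta x+(1-\theta)x'$. The same formula for the pairs $(\lambda,\alpha)$ and $(\lambda,\beta)$ shows that $(o,x,x')$ is an invertible affine image of $(\lambda^k,\alpha^k,\beta^k)$. No nonzero polynomial vanishes on this sequence, since exponentials with distinct bases are linearly independent. So the identity holds on the whole hyperplane $y=\theta x+(1-\theta)x'$. As $\theta$ takes infinitely many values and $(u,w)$ ranges freely over an open set, it holds everywhere.

Now reverse the arc $\mathsf{AU}$. The circuit remains acyclic, with every arc on a source–ground path, so the proof of Lemma 1 applies to it. Every dataset thus has a representation with $w<0$, as well as one with $w>0$. This contradicts $Q(D)w=P(D)$ when $Q(D)\ne0$. □

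### Noise and Imbalance

Let $\psi(x)=x-1-\ln x$, which is nonnegative and vanishes only at 1. Let $\mathrm{KL}$ denote the Kullback–Leibler divergence.

**Theorem 3.** *Suppose that the circuit is acyclic, with at most $\ell$ inner nodes on any directed path. Let $(C,k)$ be any explanation of $D$, and let $\varepsilon$ be the maximum of $|a_k(T)-b_k(S)|$ over the pairs with $S^+=T^-$. For every dataset $\widehat D$ over $\mathcal S$,*

$$\sum_S D(S)\,\psi\!\left(\frac{I_{\widehat D}(S)}{v(S)}\right)\le \mathrm{KL}(D\,\|\,\widehat D)+\ell\varepsilon .$$

*For balanced explanations, $\varepsilon=0$.*

*Proof.* Put $d=a_k-b_k=D/v$ and $\widehat d=\Delta\pi_{\widehat D}$. Along a source–ground path, the sum of $d$ equals 1 plus one term $a_k(T)-b_k(S)$ for each inner node. The current $I_{\widehat D}$ is a convex combination of such paths, so

$$\sum_S D(S)\frac{I_{\widehat D}(S)}{v(S)}=\sum_S I_{\widehat D}(S)\,d(S)\le1+\ell\varepsilon.$$

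Moreover,

$$-\sum_S D(S)\ln\frac{I_{\widehat D}(S)}{v(S)}=\mathrm{KL}(D\,\|\,\widehat D)+\sum_S D(S)\ln\frac{\widehat d(S)}{d(S)}.$$

By Jensen's inequality, the last sum is at most $\ln\sum_S v(S)\widehat d(S)$, which is 0 by (3). Adding the two estimates and subtracting 1 proves the bound. The last claim follows from Theorem 2(1). □

### Dating a Snapshot

For $\lambda\in(0,1)^n$, let $G_1,\dots,G_n$ be independent with generating functions $\gamma_{\lambda_1},\dots,\gamma_{\lambda_n}$. Put $\tau_j=G_1+\dots+G_j$ and $\tau_0=0$. For $k\ge n$ define

$$\Pi_k(\lambda)=\big(P[\tau_1\le k],\dots,P[\tau_n\le k]\big).$$

The $j$-th coordinate equals $\sum_{s<k}P[\tau_{j-1}=s](1-\lambda_j^{k-s})$. It is a polynomial in $\lambda_1,\dots,\lambda_j$ with negative derivative in $\lambda_j$. Hence $\Pi_k$ is injective, and its inverse is analytic on its open image.

In a homogeneous explanation of $D$ of age $k$, Theorems 1 and 2 show that the word $\lambda$ of a path $\emptyset=S_1,\dots,S_n,T$ satisfies

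$$\Pi_k(\lambda)=\big(\pi_D(S_1^+),\dots,\pi_D(S_n^+)\big). \tag{6}$$

The right-hand side depends only on the dataset and the path. We first show that a single path can always be made older.

**Lemma 3.** *Let $n\le k<k'$. For every $\lambda\in(0,1)^n$ there is a unique $\lambda'=R_{k,k'}(\lambda)\in(0,1)^n$ with $\Pi_{k'}(\lambda')=\Pi_k(\lambda)$. It satisfies $\lambda'_j\ge\lambda_j$ for all $j$, and $R_{k,k'}$ is analytic.*

*Proof.* Uniqueness and analyticity follow from the properties of $\Pi_{k'}$ once existence is known. Put $m=k'-k$. Suppose that $\lambda'_i\ge\lambda_i$ have been found for $i\le j$, where $j<n$, and let $\tau'_j$ be the corresponding sum. We claim that

$$H(t):=P[\tau'_j\le t+m]-P[\tau_j\le t]\ge0\qquad\text{for all }t\le k.$$

This is clear if $j=0$ or $t<j$, so assume $1\le j\le t\le k$.

Since $\lambda_i'\ge\lambda_i$, the series $\gamma_{\lambda'_i}/\gamma_{\lambda_i}$ has nonnegative coefficients with sum 1. So $\tau'_j$ has the law of $\tau_j+Y$, for an independent $Y\ge0$. If $f$ is the mass function of $\tau_j$, then

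$$H(t)=\sum_{s\in\mathbb Z} f(t-s)\,\omega(s),\qquad \omega(s)=P[Y\le s+m]-\mathbf 1_{\{s\ge0\}}.$$

We have $\omega(s)\ge0$ for $s<0$ and $\omega(s)\le0$ for $s\ge0$.

The sequence $f$ is positive on $[j,\infty)$. It is log-concave, because convolution preserves log-concavity of sequences without internal zeros [12]. Therefore $f(t-s)/f(t)\ge f(k-s)/f(k)$ for $s<0$, and the reverse inequality holds for $s\ge0$. Comparing term by term gives $H(t)/f(t)\ge H(k)/f(k)$. By the choice of $\lambda'_j$ we have $H(k)=0$, which proves the claim.

Averaging the claim over $t=k-G_{j+1}$ gives

$$P[\tau'_j+G_{j+1}\le k']\ge P[\tau_{j+1}\le k]>0.$$

When the parameter of the last summand on the left increases from $\lambda_{j+1}$ to 1, the left-hand side decreases continuously to 0. So equality holds at some $\lambda'_{j+1}\in[\lambda_{j+1},1)$. □

Two converging paths must be made older together, and their words must remain permutations of each other. This can be impossible.

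**Theorem 4.** *There are Lebesgue null sets $N_n\subset(0,1)^n$, depending only on $n$, such that the following holds for every homogeneous explanation $(C,k)$ of a dataset $D$.*

1) *Suppose that all paths from $\emptyset$ to the same genotype have identical words. Then $D$ has a homogeneous explanation of every age $k'>k$, with the same jump chain.*
2) *Suppose that two paths with $n$ edges from $\emptyset$ to the same genotype have different words, one of which lies outside $N_n$. Then every homogeneous explanation of $D$ has age $k$ and the self-loops of $C$. If there is also no alternating cycle, $(C,k)$ is the only homogeneous explanation.*

*Proof.* 1) Keep the jump chain and replace each word $\lambda$ by $R_{k,k'}(\lambda)$. The $j$-th new letter depends only on the first $j$ old ones, so each non-leaf receives a well-defined self-loop. The new chain is homogeneous by Theorem 1. Its values $b_{k'}$, and hence $a_{k'}$, are the old values $b_k$ and $a_k$. By (1) it generates $D$ at time $k'$.

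2) For a permutation $\sigma$ write $\sigma\lambda=(\lambda_{\sigma(1)},\dots,\lambda_{\sigma(n)})$. For $n\le s<t$ and $\sigma\ne\mathrm{id}$, let $Z(s,t,\sigma)$ be the set of $\lambda$ for which $R_{s,t}(\lambda)$ and $R_{s,t}(\sigma\lambda)$ are permutations of each other. This set is defined by analytic equations on the connected set $(0,1)^n$, namely the equality of the elementary symmetric functions. To prove that it is null, it suffices to find one point outside it.

Choose positive $\rho_1,\dots,\rho_n$ that are linearly independent over $\mathbb Q$. Put $\lambda_j=1-\eta\rho_j$ and $\lambda'=R_{s,t}(\lambda)$, and let $\eta\to0$. We have

$$P[\tau_j\le s]=\binom sj\prod_{i\le j}(1-\lambda_i)\,\big(1+O(\eta)\big).$$

Lemma 3 gives $1-\lambda'_i=O(\eta)$, so the same expansion holds for $\lambda'$ at time $t$. Dividing consecutive coordinates of $\Pi_t(\lambda')=\Pi_s(\lambda)$ yields

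$$\frac{1-\lambda'_j}{\eta}\longrightarrow c_j\rho_j,\qquad c_j=\frac{s-j+1}{t-j+1}.$$

For $\sigma\lambda$ the limits are $c_j\rho_{\sigma(j)}$. The $c_j$ are distinct positive rationals. Thus $c_j\rho_{\sigma(j)}=c_i\rho_i$ forces first $i=\sigma(j)$ and then $i=j$. Since $\sigma\ne\mathrm{id}$, the two multisets of limits differ, and $\lambda\notin Z(s,t,\sigma)$ for small $\eta$.

Let $N_n$ be the union of all the sets $Z(s,t,\sigma)$ and $R_{s,t}(Z(s,t,\sigma))$. The union is countable and smooth maps preserve null sets, so $N_n$ is null.

Let the two words of $C$ be $\lambda\notin N_n$ and $\sigma\lambda\ne\lambda$. Let $(C',k')$ be a homogeneous explanation of $D$. By Theorem 1, its words on the same paths have the form $\lambda'$ and $\sigma'\lambda'$. Equation (6) gives

$$\Pi_k(\lambda)=\Pi_{k'}(\lambda'),\qquad \Pi_k(\sigma\lambda)=\Pi_{k'}(\sigma'\lambda').$$

Since $\Pi_k$ is injective, $\sigma'\ne\mathrm{id}$. If $k'>k$, then $\lambda\in Z(k,k',\sigma)$. If $k'<k$, then $\lambda'\in Z(k',k,\sigma')$ and $\lambda=R_{k',k}(\lambda')$. Both cases contradict $\lambda\notin N_n$, so $k'=k$.

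Now (6) and the injectivity of $\Pi_k$ determine the word of every path, and hence every self-loop. The last statement follows from Theorem 2. □

**Example 3.** Consider the two paths $\emptyset\to\mathsf A\to\mathsf{AU}\to\mathsf{ABUV}$ and $\emptyset\to\mathsf B\to\mathsf{BV}\to\mathsf{ABUV}$, with words $(\lambda,\alpha,\beta)$ and $(\lambda,\beta,\alpha)$. For almost every $(\lambda,\alpha,\beta)$ and every $k\ge3$, the six frequencies determine $k$ and all the transition probabilities among homogeneous chains.

In contrast, take any dataset without convergences. It has an explanation by Proposition 1, and by Theorem 4(1) its possible ages form a half-line of integers. This extends [1, Example 6] to all such datasets.

### All Together

Suppose that $D$ was generated at an unknown time $k\ge 2h-1$ by a CPMC whose splits were constant up to that time. Within this class of chains we have proved the following.

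1) The visiting probabilities are the currents obtained by maximizing (4).
2) Without alternating cycles, (5) gives the jump chain and the splits exactly, with no external estimate. With alternating cycles, (5) describes the whole ambiguity, and further snapshots cannot reduce it.
3) If converging paths always have identical words, every later age is also possible. If two have different words, one of them outside a fixed null set, then $D$ also determines the age and the self-loops.
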